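# Cross-Validated Broken Adaptive Ridge Regression Selects the True Model with Limiting Probability K/(K+1)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broken adaptive ridge (BAR) regression and its version for right-censored data (CBAR) have the oracle property along suitable nonrandom sequences of penalties. In applications the penalty is often chosen by $K$-fold cross-validation, which this theory does not cover. We determine the limiting behavior of the cross-validated estimator when the true model is fixed and the number $p$ of covariates diverges. All relevant covariates are kept, and the number of irrelevant ones converges to a geometric law. In particular, the true model is selected with limiting probability exactly $K/(K+1)$. Under our conditions this limit does not depend on the coefficients, the correlations among the covariates, the error distribution or the censoring distribution. If the selected penalty is multiplied by a bounded factor $c_n$ before the final fit, the oracle property holds if and only if $(c_n-1)\log p\to\infty$. The results hold for $p$ up to nearly $\sqrt n$, and for ultrahigh dimensional covariates when joint screening is repeated inside the folds.

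## 1 Introduction

Broken adaptive ridge (BAR) regression imitates $L_0$ penalization by a sequence of ridge regressions, each weighted by the inverse squares of the previous coefficients (Frommlet and Nuel, 2016; Dai et al., 2018). It is closely related to the FOCUSS algorithm of Gorodnitsky and Rao (1997). Oracle properties have been proved for the linear model (Dai et al., 2018) and the Cox model (Kawaguchi et al., 2020; Zhao et al., 2020). Sun et al. (2020) treated the accelerated failure time (AFT) model by applying BAR to the synthetic responses of Leurgans (1987), and called the resulting estimator CBAR. Cubadda et al. (2026) recently gave error bounds for BAR in high dimensional vector autoregressions.

These oracle theorems concern a nonrandom penalty. The simulations of Sun et al. (2020) use five-fold cross-validation (CV) instead, and they show a pattern that the theorems do not address. With strong signals, $n=100$ and $p=10,50,80,90$, CBAR found the true model in 74%, 74.8%, 72.3% and 69.7% of the replications. Over the same range the rate for SCAD fell from 46.2% to 13.5%. This raises two questions. Does CBAR keep the oracle property when it is tuned in this way? If not, does its success probability have a limit that is free of the dimension?

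In this paper we answer both questions. Let $N_n$ be the number of irrelevant covariates that cross-validated CBAR selects. We prove that, as $n,p\to\infty$, no relevant covariate is lost and
$$
P(N_n=j)\longrightarrow \frac{K}{(K+1)^{j+1}},\qquad j=0,1,2,\ldots
$$
Thus the oracle property fails, with limiting probability $1/6$ for five folds. We also obtain the law for repeated CV and for a rescaled penalty, and we find exactly how much rescaling restores the oracle property.

The law has three causes. First, each sample has a critical penalty below which BAR admits an irrelevant covariate. That covariate enters with a jump large enough for a validation fold to detect. Second, above the critical penalties of all the training samples, the CV curve is strictly increasing, because its leading random term cancels across the folds. Hence CV selects the largest of the $K$ training critical penalties. Third, these $K$ values and the critical penalty of the full sample are asymptotically independent and identically distributed, although the samples overlap heavily. The final fit errs when the full sample has the largest of the $K+1$ values.

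The closest earlier result that we know is due to Zhang (1993), who computed limiting selection probabilities of multifold CV for finitely many nested least squares models. Shao (1993) showed that in fixed dimension consistency calls for a vanishing training fraction, and Feng and Yu (2019) carried this remedy over to high dimensional solution paths. Yang (2007) observed that it is not needed when the competing procedures converge at different rates, and our Lemma 6 rests on the same idea. Meinshausen (2007) conjectured that $K$-fold CV is selection consistent for the relaxed Lasso. Risk bounds for the cross-validated Lasso were given by Homrighausen and McDonald (2017) and Chetverikov et al. (2021). For BAR, the threshold that defines the critical penalty is known for orthogonal designs (Frommlet and Nuel, 2016) and as a necessary condition on fixed points (Kawaguchi et al., 2021). Here we must show that the actual iteration attains this threshold, up to an additive $o(1)$, in correlated designs. To our knowledge, the results are new for uncensored data as well.

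Section 2 defines the estimator and states the theorems. Section 3 gives numerical values of the limit, and Section 4 discusses the scope of the results. All proofs are in the Appendix.

## 2 Cross-validated censored broken adaptive ridge regression

### 2.1 Notations and preliminaries

#### 2.1.1 Model and data

The log survival times follow the AFT model
$$
Y_i=x_i^\top\beta_0+\varepsilon_i,\qquad i=1,\ldots,n,
$$
where $\varepsilon_i$ is independent of $x_i\in\mathbb R^p$ and has mean zero and finite positive variance. Write $x_i=(w_i^\top,v_i^\top)^\top$ and $\beta_0=(\beta_{01}^\top,0^\top)^\top$, where all $q\ge1$ entries of $\beta_{01}$ are nonzero. We call the covariates in $w_i$ active and those in $v_i$ inactive.

The censoring time $C_i$ has distribution function $H$ and is independent of $(x_i,\varepsilon_i)$. The subjects are i.i.d., and we observe $x_i$, $T_i=\min(Y_i,C_i)$ and $\delta_i=I(Y_i\le C_i)$. With $\hat H$ the Kaplan–Meier estimator of $H$, the synthetic responses of Leurgans (1987) can be written as
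$$
Y_i^*=T_i+\hat\psi(T_i),\qquad \hat\psi(t)=\int_{-\infty}^t\frac{\hat H(y)}{1-\hat H(y)}\,dy .
$$
They are computed once, from all $n$ subjects. Define $\psi$ in the same way from $H$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_\infty$ for the maximum norm of a vector.

#### 2.1.2 The CBAR iteration

For a set $I$ of subjects, let $X_I$ and $Y_I^*$ hold their covariates and synthetic responses. The iteration starts at $\beta^{(0)}=(X_I^\top X_I+\xi_n\mathrm{Id})^{-1}X_I^\top Y_I^*$ and continues with
$$
\beta^{(r+1)}=\arg\min_\beta\Big\{\|Y_I^*-X_I\beta\|^2+\lambda\sum_j\beta_j^2/(\beta_j^{(r)})^2\Big\}. \tag{1}
$$
A zero coordinate stays zero. The CBAR estimator $\hat\beta_I(\lambda)$ is the limit. We do not assume convergence: if there are several accumulation points, take the lexicographically smallest.

### 2.2 The cross-validated estimator

Split the subjects uniformly at random into $K$ folds whose sizes differ by at most one. To include repeated CV, do this $R$ times independently. This gives $L=RK$ validation sets $F_1,\ldots,F_L$, with complements $I_1,\ldots,I_L$. Put $I_0=\{1,\ldots,n\}$. Let $\hat\lambda$ be any minimizer, over a finite grid $\Lambda\subset(0,\infty)$, of
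$$
\mathrm{CV}(\lambda)=\sum_{k=1}^L\|Y^*_{F_k}-X_{F_k}\hat\beta_{I_k}(\lambda)\|^2 .
$$
For a nonrandom multiplier $c_n>0$, the CV-CBAR estimator is
$$
\hat\beta=(\hat\beta_1^\top,\hat\beta_2^\top)^\top=\hat\beta_{I_0}(c_n\hat\lambda).
$$
Ordinary $K$-fold CV corresponds to $R=1$ and $c_n=1$. Let $N_n$ be the number of nonzero entries of $\hat\beta_2$.

### 2.3 Large sample properties of CV-CBAR

We use the following conditions, in which all bounds are uniform in $n$.

* **(C1)** The vector $\beta_{01}$ and the law of $(w,\varepsilon,C)$ do not depend on $n$. The laws of $Y$ and $C$ are continuous, $H(Y)<1$ almost surely, and $E\{T^4+\psi(T)^4\}<\infty$.
* **(C2)** The eigenvalues of $\Sigma=E(xx^\top)$ are bounded away from $0$ and $\infty$, and the projections of $x$ on unit vectors are uniformly sub-Gaussian. Moreover $v=B^\top w+z$, where $z$ has mean zero and is independent of $w$. We write $\Gamma=\mathrm{Cov}(z)$.
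* **(C3)** There is a nonnegative matrix $M$ with bounded row sums such that $|\Gamma_{jl}|\le M_{jl}$ and $|\{(\Gamma+D)^{-1}\}_{jl}|\le M_{jl}$ for all $j,l$ and all nonnegative diagonal matrices $D$.
* **(C4)** $p\to\infty$ and $p^2(\log p)^6/n\to0$.
* **(C5)** The integers $K\ge2$ and $R\ge1$ are fixed, $0\le\xi_n=O(\sqrt n)$ and $c_n=O(1)$. The grid is nonrandom and $\log|\Lambda|=o(\log p)$. For any $0<y_1<y_2$, the largest distance from a point of $[y_1\log p,\,y_2\log p]$ to $\Lambda$ tends to zero.

Uncensored data are also covered. In that case $Y_i^*=Y_i$, and the second sentence of (C1) is replaced by $E\varepsilon^4<\infty$. The independence in (C2) is automatic for centered Gaussian covariates. Given (C2), condition (C3) holds whenever the entries of $\Sigma$ decay exponentially away from the diagonal in some ordering, as in autoregressive and banded designs; see the end of the Appendix. Up to logarithmic factors, (C4) is the dimension condition of Sun et al. (2020).

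The grid may contain arbitrarily small and arbitrarily large penalties. For example, a geometric grid on $[10^{-4},n]$ with ratio $1+(\log p)^{-2}$ satisfies (C5) if $\log\log n=o(\log p)$.

Put $\sigma^2=E\{T+\psi(T)-w^\top\beta_{01}\}^2$.

**Theorem 1 (Geometric limit law).** *Assume (C1)–(C5), and let $(c_n-1)\log p\to a\in[-\infty,\infty]$.*

1. *We have $\hat\lambda/\log p\to\sigma^2/2$ in probability. With probability tending to 1, all active covariates are selected.*
2. *If $a$ is finite, then*
$$
P(N_n=j)\longrightarrow\frac{Le^a}{(1+Le^a)^{j+1}},\qquad j=0,1,2,\ldots \tag{2}
$$
*If $a=\infty$, then $P(N_n=0)\to1$. If $a=-\infty$, then $N_n\to\infty$ in probability.*

*In particular, ordinary $K$-fold CV selects the true model with probability tending to $K/(K+1)$.*

The proof also covers coarse grids. Suppose that $c_n=1$ and that the last sentence of (C5) is replaced by the requirement that $\Lambda$ meets $[\sigma^2\log p,\sqrt n]$. Then the lower limit of the probability of selecting the true model is at least $L/(L+1)$.

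### 2.4 Oracle property

Let $\beta^\circ=(\alpha^{\circ\top},0^\top)^\top$ be the oracle estimator, where $\alpha^\circ$ is the least squares coefficient of $Y^*$ on the active covariates.

**Theorem 2 (Oracle property).** *Assume (C1)–(C5).*

1. *CV-CBAR selects the true model with probability tending to 1 if and only if $(c_n-1)\log p\to\infty$.*
2. *If $(c_n-1)\log p\to a\in(-\infty,\infty]$, then*
$$
\sqrt n(\hat\beta_1-\alpha^\circ)=o_p(1),\qquad
\frac{n(\hat\beta-\beta^\circ)^\top\Sigma(\hat\beta-\beta^\circ)}{\log p}=\frac{\sigma^2}{2}N_n+o_p(1).
$$

By part 2, $\hat\beta_1$ inherits the normal limit of the oracle estimator whenever that limit exists; Zhou (1992) gives sufficient conditions. The whole vector behaves differently. Under ordinary CV, with limiting probability $1/(K+1)$, it lies at a distance of order $\sqrt{(\log p)/n}$ from the oracle estimator.

Any fixed multiplier greater than one removes this defect. A natural choice is $K/(K-1)$, which amounts to dividing the squared error in (1) by the number of subjects in the fit.

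### 2.5 Ultrahigh dimensional covariates

For large $p$, Sun et al. (2020) apply CBAR after the joint screening of Liu et al. (2020). We consider the following form of joint screening. Call a set of $s$ covariates *exchange-stable* for a sample if replacing one member by one outside covariate never lowers the residual sum of squares of $Y^*$. The best subset of size $s$ is exchange-stable. Such a set can also be reached from the output of any screening method by finitely many improving exchanges.

For each $k=0,\ldots,L$, choose an exchange-stable set for $I_k$ without using the covariates of subjects outside $I_k$. Run CBAR on that set, and put the other coefficients equal to zero. Then define $\hat\lambda$ and $\hat\beta$ as in Section 2.2. Conditions (C3) and (C4) are replaced by the following.

* **(D1)** The vector $z$ in (C2) is Gaussian.
* **(D2)** $s\to\infty$, $\log s=o(\log p)$ and $s^2(\log p)^3/n\to0$.

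**Theorem 3 (Screened CV-CBAR).** *Under (C1), (C2), (C5), (D1) and (D2), all conclusions of Theorems 1 and 2 hold for the screened estimator.*

No decay of correlations is required here. The theorem allows $\log p=n^b$ for any $0<b<1/3$. The size $s=2n^{1/4}\log n$ used by Sun et al. (2020) is allowed when $b<1/6$.

## 3 Numerical values

Table 1 evaluates (2) at $j=0$. Only the total number $L$ of training samples matters, so five-fold CV repeated twice has the same limit as ten-fold CV.

**Table 1.** Limiting probability of selecting the true model when $c_n=1+a/\log p$.

| Scheme | $a=0$ | $a=1$ | $a=2$ |
|---|---|---|---|
| 2 folds | 0.667 | 0.845 | 0.937 |
| 5 folds | 0.833 | 0.931 | 0.974 |
| 10 folds | 0.909 | 0.965 | 0.987 |
| 5 folds, 10 repetitions | 0.980 | 0.993 | 0.997 |

These values are limits, and we report no new simulations. Several error terms in the proof vanish only as powers of $1/\log p$, so convergence may be slow. The experiments quoted in the Introduction have $p$ comparable to $n$, use a ten-point grid and also tune $\xi_n$. They suggested the question, but they lie outside our conditions.

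## 4 Discussion

We have found the limiting distribution of the size of the model selected by cross-validated BAR, with or without right censoring. Cross-validation locates the smallest penalty that excludes all irrelevant covariates from the training fits. It leaves no margin for the final fit, and this costs $1/(K+1)$ in selection probability. A relative margin of larger order than $1/\log p$ is necessary and sufficient to remove the cost.

Several cases remain open. We keep the true model and the number of folds fixed, so weak signals and leave-one-out CV are not covered. Without screening, our control of the iteration stops near $p=\sqrt n$. Theorem 3 requires the screening to be repeated in each training sample, and says nothing about screening once before the data are split. Finally, (C2) lets the inactive covariates depend on the active ones only through their conditional mean. Other forms of dependence would interact with the heteroscedasticity of the synthetic responses.

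## Appendix: Proofs of the theorems

We begin with notation and seven lemmas. Put $d=p-q$ and $\ell=\log d$, and index the inactive covariates by $1,\ldots,d$. Rescale them so that $\Gamma_{jj}=1$. The scale factors are bounded above and below, so (C2) and (C3) are preserved. Step (1), the screening and the CV criterion are equivariant under this rescaling. The initial ridge penalty becomes a diagonal matrix with entries $O(\xi_n)$.

Choose $\kappa\ge1$ such that the eigenvalues of $\Gamma$ lie in $[1/\kappa,\kappa]$, and put $\epsilon_0=1/(8\kappa^4)$. Then $|\Gamma_{jl}|\le1-1/\kappa$ for $j\ne l$, and $\sum_l\Gamma_{jl}^2\le\kappa^2$. The matrix $B=\Sigma_{11}^{-1}\Sigma_{12}$ has bounded norm.

We treat two settings together. In each, $J$ is the set of inactive covariates offered to the iteration.

* *Setting I (Theorems 1 and 2):* $J=\{1,\ldots,d\}$, $s=p$, $\Gamma^\circ=\Gamma$ and $\zeta=\ell^{-4}$.
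* *Setting II (Theorem 3):* $J$ is the inactive part of the screened set, $\Gamma^\circ=\mathrm{Id}$ and $\zeta=(s\ell)^{-2}$.

In both settings $s^2\ell^3/n\to0$. Call $j\ne l$ *adjacent* if $|\Gamma_{jl}|>\zeta$. The degrees of this graph are at most $\kappa^2/\zeta^2=d^{o(1)}$.

Only finitely many bounds in probability are used below. Outside an event of arbitrarily small limiting probability, they all hold with nonrandom constants and nonrandom null sequences. Once a bound is established, we work outside this event and write $O$ and $o$. The positive constants $c,C$ may depend on the event, but not on $n$, $\lambda$ or the iteration index.

Let $W,V,Z$ have rows $w_i^\top,v_i^\top,z_i^\top$. Let $\mathcal F$ be generated by the $(w_i,\varepsilon_i,C_i)$ and the partitions. Then $Y^*$ is $\mathcal F$-measurable and $Z$ is independent of $\mathcal F$.

For $k=0,\ldots,L$, let $m_k=|I_k|$ and $\Omega_k=W_{I_k}^\top W_{I_k}$. Let $\beta_k^\circ=(\alpha_k^{\circ\top},0^\top)^\top$ be the oracle estimator on $I_k$. Let $e_k$ be its residual vector, extended by zero outside $I_k$. Put
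$$
\sigma_k^2=\|e_k\|^2/m_k,\qquad \tilde u_k=m_k^{-1/2}Z^\top e_k .
$$

When a single sample $I_k$ is considered, we drop the index $k$, restrict all matrices to its rows, and write $y=Y^*_{I_k}$. Let $\hat B=\Omega^{-1}W^\top V$ and $G=m^{-1}(V-W\hat B)^\top(V-W\hat B)$. By Bernstein's inequality, all sample second moments of $(w,z)$ on any $I_k$ or $F_k$ are within $O_p(\sqrt{\ell/n})$ of their means. For the moments of $w$ alone the error is $O_p(n^{-1/2})$. Hence
$$
\max_{j,l}|G_{jl}-\Gamma_{jl}|+\max_j\|\hat B_j-B_j\|=O_p(\sqrt{\ell/n}), \tag{3}
$$
where $B_j$ is the $j$th column of $B$. Also, on every $I_k$ and $F_k$,
$$
cn\|\beta\|^2\le\|X\beta\|^2\le Cn\|\beta\|^2\quad\text{if $\beta$ has at most $2s$ nonzero entries.} \tag{4}
$$
For $\beta=(\alpha^\top,\gamma^\top)^\top$ we write $\theta=\sqrt m\,\gamma$. Since $W^\top e=0$,
$$
\begin{aligned}
\|y-X\beta\|^2-\|e\|^2&=\|X(\beta-\beta^\circ)\|^2-2\tilde u^\top\theta\\
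&=\theta^\top G\theta-2\tilde u^\top\theta+\|W(\alpha-\alpha^\circ+\hat B\gamma)\|^2 .
\end{aligned} \tag{5}
$$

**Lemma 1.**

(a) *We have $\alpha_0^\circ\to\beta_{01}$ and $\sigma_0^2\to\sigma^2>0$ in probability. For $k\ge1$, the vectors $U_k=\sum_{i\in F_k}w_ie_{0i}$ satisfy*
$$
U_k=O_p(\sqrt n),\qquad \sum_{k=1}^LU_k=0,\qquad \alpha_k^\circ-\alpha_0^\circ=-\Omega_k^{-1}U_k .
$$

(b) *On a possibly enlarged probability space there are vectors $g_0,\ldots,g_L$ that, given $\mathcal F$, are jointly centered Gaussian with $\mathrm{Cov}(g_k,g_l)=\tau_{kl}\Gamma$. Here $\tau_{kk}=1$ and $|\tau_{kl}|\le\sqrt{1-1/K}+o_p(1)$ for $k\ne l$. The vectors $u_k=\sigma_0g_k$ satisfy $\|\tilde u_k-u_k\|_\infty=o_p(\ell^{-1/2})$.*

*Proof.* Let $t^*$ be the right endpoint of the law of $T$, so that $T<t^*$ almost surely. We use three standard properties of the Kaplan–Meier estimator (Gill, 1980; Zhou, 1991):

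* $\hat H$ is uniformly consistent on $(-\infty,t]$ for each $t<t^*$;
* $\hat H$ is bounded by the empirical distribution function of the $T_i$;
* $\sup_{t<\max_iT_i}\{1-H(t)\}/\{1-\hat H(t)\}=O_p(1)$.

The first two and $E|T|<\infty$ give $\hat\psi\to\psi$ uniformly on $(-\infty,t]$, in probability. The third then gives $\hat\psi(T_i)\le O_p(1)\{1+|T_i|+\psi(T_i)\}$ uniformly in $i$. By (C1), $n^{-1}\sum_iY_i^{*4}=O_p(1)$. Treating $T_i\le t$ and $T_i>t$ separately and letting $t\uparrow t^*$, we also obtain
$$
n^{-1}\sum_i\{Y_i^*-T_i-\psi(T_i)\}^2=o_p(1).
$$
Now $E\{\psi(T)\mid x,\varepsilon\}=\int_{-\infty}^YH(y)\,dy=Y-E(T\mid x,\varepsilon)$. Hence $T+\psi(T)$ has conditional mean $Y$, and $\sigma^2\ge\mathrm{Var}(\varepsilon)>0$. The law of large numbers gives the two limits in (a). We also have $\sum_ie_{0i}^4=O_p(n)$.

The two identities in (a) follow from $W^\top e_0=0$. The sum of numbers $y_i$ over a uniformly random subset of given size has variance at most $\sum_iy_i^2$. Applied to $w_ie_{0i}$, this gives $U_k=O_p(\sqrt n)$ and proves (a).

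It follows that $e_k$ is within $O_p(1)$ in norm of the restriction of $e_0$ to $I_k$. The same variance bound, applied to $e_{0i}^2$, gives $\sigma_k^2=\sigma_0^2+O_p(n^{-1/2})$ and
$$
\tau_{kl}:=\frac{e_k^\top e_l}{\|e_k\|\|e_l\|}=\frac{|I_k\cap I_l|}{\sqrt{m_km_l}}+o_p(1).
$$
For $k\ne l$ the limit is $\sqrt{1-1/K}$, $(K-2)/(K-1)$ or $1-1/K$. In Setting II, take $g_k=\tilde u_k/\sigma_k$.

In Setting I we use the following form of Yurinskii's coupling (Cattaneo et al., 2024, Corollary 2.3). Let $S$ be a sum of independent centered vectors $\chi_i\in\mathbb R^N$. Let $\chi_i'$ be centered Gaussian with the covariance of $\chi_i$, and put
$$
\mu_3=\sum_iE(\|\chi_i\|^2\|\chi_i\|_\infty+\|\chi'_i\|^2\|\chi'_i\|_\infty).
$$
For each $\eta>0$ there is a centered Gaussian vector $S'$ with the covariance of $S$ such that
$$
P(\|S-S'\|_\infty>\eta)\le24\{2\mu_3\log(2N)/\eta^3\}^{1/3}.
$$
Apply this, given $\mathcal F$, to $\chi_i=(m_k^{-1/2}e_{ki}z_i)_{k=0}^L$. Here $\mu_3=O_p(d\sqrt{\ell/n})$. By (C4) the bound tends to zero for some $\eta=o(\ell^{-1/2})$. Write $S'=(\sigma_kg_k)_{k=0}^L$.

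In both settings, replacing $\sigma_k$ by $\sigma_0$ costs $O_p(\sqrt{\ell/n})=o_p(\ell^{-1/2})$. $\square$

Define $b_d$ by $dP(\chi_1^2>b_d)=1$. Then $b_d=2\ell-\log\ell+O(1)$ and $dP(\chi^2_1>b_d+2x)\to e^{-x}$. Fix an arbitrary $x_0>0$, and call $j$ a *candidate* for sample $k$ if $g_{kj}^2\ge b_d-2x_0$. For a single sample, put $Q(A)=g_A^\top\Gamma_{AA}^{-1}g_A$.

**Lemma 2.** (a) *The $L+1$ point processes $\{(g_{kj}^2-b_d)/2:j\le d\}$ converge jointly, on $(-\infty,\infty]$, to independent Poisson processes with intensity $e^{-x}dx$.*

*Moreover, the following hold for each sample with probability tending to 1.*

(b) *$\|g\|_\infty^2\le2\ell$, and at least $d^{\epsilon_0/4}$ indices have $g_j^2\ge(2-\epsilon_0)\ell$.*

(c) *Every connected set $A$ has $Q(A)\le(2+\epsilon_0|A|)\ell$. No two adjacent indices both have $g_j^2\ge(2-2\epsilon_0)\ell$.*

(d) *Every set $A$ with $Q(A)\ge|A|(b_d-2x_0-1)$ has $|A|\le\ell^2$.*

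*Proof.* (a) Condition on $\mathcal F$. The correlations $r_{ii'}$ between distinct members of the family $(g_{kj})$ satisfy $|r_{ii'}|\le\bar r<1$ and $\sum r_{ii'}^2\le Cd$.

Let $\phi_k$ be fixed step functions with values in $[0,1]$, equal to 1 on $(-\infty,-x_0]$. Put $\Phi=\prod_{k,j}\phi_k\{(g_{kj}^2-b_d)/2\}$. As in the normal comparison lemma (Leadbetter et al., 1983, Section 4.2), interpolate linearly between the correlation matrix and the identity. Along this path the derivative of $E\Phi$ is $\sum_{i<i'}r_{ii'}E\,\partial_i\partial_{i'}\Phi$.

The derivative of each factor of $\Phi$ is a signed measure of bounded mass, supported where $g_{kj}^2\ge b_d-2x_0$. Bounding the bivariate normal densities there shows that $E\Phi$ differs from its value under independence by at most
$$
C\sum_{i<i'}|r_{ii'}|\exp\Big(-\frac{b_d-2x_0}{1+|r_{ii'}|}\Big).
$$
At most $Cd$ pairs have $|r_{ii'}|>1/4$, and they contribute at most $d^{1-2/(1+\bar r)+o(1)}$. Since $\sum|r_{ii'}|\le Cd^{3/2}$, the other pairs contribute at most $d^{3/2-8/5+o(1)}$. Both bounds vanish. Under independence,
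$$
E\Phi\to\exp\Big\{-\sum_k\int(1-\phi_k(x))e^{-x}dx\Big\}.
$$
Since $x_0$ is arbitrary, this proves (a).

(b) The first claim is a union bound. The count in the second has mean $d^{\epsilon_0/2-o(1)}$. For an even function $f$, the Hermite expansion gives $\mathrm{Cov}\{f(g_j),f(g_l)\}\le\Gamma_{jl}^2\mathrm{Var}f(g_j)$. So the variance of the count is at most $\kappa^2$ times its mean, and Chebyshev's inequality applies.

(c) There are at most $d(e\kappa^2/\zeta^2)^h$ connected sets of size $h$. Chernoff's bound gives
$$
P\{\chi_h^2\ge(2+\epsilon_0h)\ell\}\le\ell^{h/2}\exp\{-(\ell-1)(1+\epsilon_0h/2)\}.
$$
The union bound is therefore at most $e\sum_{h\ge1}d^{-\{\epsilon_0/2-o(1)\}h}$, which tends to zero. An adjacent pair as in the second claim would have
$$
Q\ge\frac{(4-4\epsilon_0)\ell}{2-1/\kappa}\ge\frac{(4-4\epsilon_0)\ell}{2-8\epsilon_0}>(2+2\epsilon_0)\ell,
$$
contrary to the first claim.

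(d) Use $\binom dh\le(ed/h)^h$ and $P(\chi^2_h\ge hx)\le(xe^{1-x})^{h/2}$ with $x=b_d-2x_0-1$. The union bound is $\sum_{h>\ell^2}(C\ell/h)^h\to0$. $\square$

Lemmas 3–5 concern a single sample.

**Lemma 3.** *In Setting II, with probability tending to 1, every exchange-stable set contains all active covariates and all candidates, and contains no two adjacent inactive covariates.*

*Proof.* Let $\tilde\beta$ be the least squares fit on such a set, with residual vector $\tilde e$. By (4), $\|\tilde\beta\|\le C$. Suppose that an active covariate is missing. Then $\|\tilde\beta-\beta^\circ\|\ge c$, and
$$
\tilde e^\top X(\beta^\circ-\tilde\beta)=\|X(\beta^\circ-\tilde\beta)\|^2+e^\top X(\beta^\circ-\tilde\beta)\ge cn-C\sqrt{ns\ell}.
$$
Since $\tilde e$ is orthogonal to the selected columns, some missing active column has inner product at least $cn$ with $\tilde e$ in absolute value. Some selected coefficient is $O(s^{-1/2})$. Setting it to zero raises the residual sum of squares (RSS) by $O(n/s)$ and changes that inner product by $O(n/\sqrt s)$. Adding the missing covariate then lowers the RSS by at least $cn$. This contradicts stability.

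By (5), the model with all active covariates and inactive part $J'$ has RSS $\|e\|^2-\tilde u_{J'}^\top G_{J'J'}^{-1}\tilde u_{J'}$. If $|J'|\le s$, the vector $\theta'=G_{J'J'}^{-1}\tilde u_{J'}$ has $\ell_1$ norm $O(s\sqrt\ell)$. Let $j\notin J'$ have no neighbor in $J'$. The entries of $G_{jJ'}$ are $O(\zeta+\sqrt{\ell/n})$, so adding $j$ lowers the RSS by
$$
\frac{(\tilde u_j-G_{jJ'}\theta')^2}{G_{jj}-G_{jJ'}G_{J'J'}^{-1}G_{J'j}}
=\frac{\{u_j+o(\ell^{-1/2})\}^2}{1+o(1/\ell)}=u_j^2+o(1). \tag{6}
$$

The set $J$ and its neighbors comprise $d^{o(1)}$ indices. By Lemma 2(b), some other index has $g_j^2\ge(2-\epsilon_0)\ell$. Put $\theta=G_{JJ}^{-1}\tilde u_J$. By stability and (6), the increase in RSS from deleting any $l\in J$ satisfies
$$
\theta_l^2/(G_{JJ}^{-1})_{ll}\ge\sigma_0^2(2-\epsilon_0)\ell-o(1). \tag{7}
$$

Suppose that $J$ has a connected component $A$ of size $h\ge2$. In spectral norm, $G_{JJ}$ is within $o(1)$ of the block diagonal part of $\Gamma_{JJ}$ over the components. Hence $(G_{JJ}^{-1})_{ll}=\{1+o(1)\}E_{ll}$ for $l\in A$, where $E$ is the diagonal part of $\Gamma_{AA}^{-1}$. Also $\|\Gamma_{AA}\theta_A-u_A\|_\infty=o(1)$, so that $\theta_A^\top\Gamma_{AA}\theta_A\le\sigma_0^2Q(A)+o(h\ell)$.

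The matrix $E^{-1/2}\Gamma_{AA}^{-1}E^{-1/2}$ has trace $h$ and eigenvalues in $[\kappa^{-2},\kappa^2]$. Its largest eigenvalue $\mu$ therefore satisfies both $\mu\le\kappa^2$ and $\mu\le h(1-\kappa^{-2}/2)$. Moreover $\theta_A^\top E^{-1}\theta_A\le\mu\,\theta_A^\top\Gamma_{AA}\theta_A$. Summing (7) over $A$ and using Lemma 2(c) gives
$$
h\{2-\epsilon_0-o(1)\}\le\mu(2+\epsilon_0h)\le h(2-\kappa^{-2}+\epsilon_0\kappa^2).
$$
This is false for $\epsilon_0=1/(8\kappa^4)$. So $J$ has no adjacent pair.

By (6), deleting $l\in J$ now costs $u_l^2+o(1)$, and (7) gives $g_l^2\ge(2-2\epsilon_0)\ell$. By Lemma 2(c), a candidate outside $J$ has no neighbor in $J$. Since $s\to\infty$, Lemma 2(a) shows that some $l\in J$ has $g_l^2<b_d-2x_0-1$. Exchanging $l$ for such a candidate would lower the RSS by at least $\sigma_0^2-o(1)$. Hence all candidates are in $J$. $\square$

By (3) and Lemma 3, in both settings the absolute row sums of $G_{JJ}-\Gamma^\circ$ are $o(1/\ell)$. From now on inactive vectors are restricted to $J$. Put $\bar\lambda=\sqrt n\,\ell$, which is $o(n)$, and $\rho^{(r)}=m^{-1/2}V^\top(y-X\beta^{(r)})$. The normal equations of (1) give
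$$
\theta_j^{(r+1)}=(\theta_j^{(r)})^2\rho_j^{(r+1)}/\lambda . \tag{8}
$$

**Lemma 4.**

(a) *For all $\lambda>0$ and $r\ge1$, $\|\beta^{(r)}-\beta^\circ\|\ge c\min(1,\lambda/n)$.*

(b) *We have $\|\theta^{(0)}-(\Gamma^{\circ})^{-1}u\|_\infty\le C$. Uniformly in $\lambda\le\bar\lambda$ and $r\ge0$, $\|\beta^{(r)}-\beta^\circ\|=o(1)$. For $\lambda\le\bar\lambda$ and $r\ge1$,*
$$
\rho^{(r)}=u+f^{(r)}-\Gamma^\circ\theta^{(r)},\qquad \|f^{(r)}\|_\infty\le C\lambda/\sqrt n+o(\ell^{-1/2}), \tag{9}
$$
$$
\|\theta^{(r)}\|_\infty+\|\rho^{(r)}\|_\infty\le C(\sqrt\ell+\lambda/\sqrt n),\qquad
\|\alpha^{(r)}-\alpha^\circ+\hat B\gamma^{(r)}\|\le C\lambda/n . \tag{10}
$$

*Proof.* (a) Every iterate satisfies $\|y-X\beta^{(r)}\|\le\|y\|$, so $\|\beta^{(r)}\|\le C$ by (4). Let $W_1$ be the first column of $W$. Its normal equation gives
$$
\lambda|\alpha_1^{(r)}|=(\alpha_1^{(r-1)})^2\,|W_1^\top X(\beta^\circ-\beta^{(r)})|\le Cn\|\beta^{(r)}-\beta^\circ\| .
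$$
Either $|\alpha_1^{(r)}|\ge|\alpha_1^\circ|/2$ or $\|\beta^{(r)}-\beta^\circ\|\ge|\alpha_1^\circ|/2$. In both cases (a) follows.

(b) At the ridge step, the penalty of $\beta^\circ$ is $O(\xi_n)$. At a later step it is $O(\lambda)$, provided that the previous active iterate is close to $\alpha^\circ$. Compare the objective at the minimizer with its value at $\beta^\circ$, using (4), (5) and $\|\tilde u_J\|^2\le Cs\ell$. By induction on $r$,
$$
n\|\beta^{(r)}-\beta^\circ\|^2\le C(s\ell+\lambda+\xi_n)=o(n).
$$

The active normal equations now show that
$$
\nu^{(r)}:=W^\top(y-X\beta^{(r)})=\Omega(\alpha^\circ-\alpha^{(r)}-\hat B\gamma^{(r)})
$$
is $O(\lambda)$ for $r\ge1$ and $O(\xi_n)$ for $r=0$. This gives the second bound in (10).

Writing $V=(V-W\hat B)+W\hat B$ gives the identity in (9) for all $r\ge0$, with
$$
f^{(r)}=\tilde u-u+(\Gamma^\circ-G_{JJ})\theta^{(r)}+m^{-1/2}\hat B^\top\nu^{(r)} .
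$$
By the inactive normal equations, $\theta^{(r)}=(\Gamma^\circ+D)^{-1}(u+f^{(r)})$ for a nonnegative diagonal $D$. A coordinate fixed at zero corresponds to an infinite entry of $D$, understood as a limit. The absolute row sums of $\Gamma^\circ$ and of $(\Gamma^\circ+D)^{-1}$ are bounded, by (C3) in Setting I and trivially in Setting II. Therefore
$$
\|\theta^{(r)}\|_\infty\le C(\sqrt\ell+\|\nu^{(r)}\|/\sqrt n)+o(1)\|\theta^{(r)}\|_\infty ,
$$
and the remaining bounds in (9) and (10) follow. For $r=0$ we obtain $\|f^{(0)}\|_\infty\le C$ and $\|\rho^{(0)}\|_\infty\le C(\xi_n/n)\|\theta^{(0)}\|_\infty=o(1)$. This gives the claim about $\theta^{(0)}$. $\square$

Fix $n$ and $\lambda\le\bar\lambda$, and let $\bar\rho>0$ be an upper bound for all $\|\rho^{(r)}\|_\infty$. By (8), a coordinate that ever falls below $\lambda/(2\bar\rho)$ in absolute value tends to zero. Every other coordinate stays bounded away from zero. Let $A(\lambda)\subset J$ be the set of the latter. Every accumulation point then selects exactly the active covariates and $A(\lambda)$.

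**Lemma 5.** *Fix $\eta>0$. With probability tending to 1, the following hold simultaneously for all $0<\lambda\le\bar\lambda$.*

(a) *If $j$ is a candidate and $4\lambda\le u_j^2-\eta$, then $|\theta_j^{(r)}|\ge|u_j|/2$ for all $r$.*

(b) *If $4\lambda\ge\sigma_0^2(b_d-2x_0)$, then every $j\in A(\lambda)$ has $u_j^2\ge4\lambda-\eta$.*

(c) *Under the hypotheses of both (a) and (b), every accumulation value of $(\theta_j^{(r)})^2$ equals $\{1+o(1)\}\sigma^2\ell/2$.*

*Proof.* (a) Put $t=u_j$, and suppose that $t>0$; the other sign is symmetric. Then $t\asymp\sqrt\ell$ and $\lambda=O(\ell)$, so $\|f^{(r)}\|_\infty=o(\ell^{-1/2})$ for $r\ge1$.

Consider Setting I first. Let $\iota_j$ be the $j$th unit vector, $u'=u-t\Gamma\iota_j$ and $\omega=\Gamma^{-1}u'$. Given $\mathcal F$, the vectors $u'$ and $\omega$ are Gaussian, independent of $u_j$, and have bounded variances. Thus
$$
\Xi_j=\sum_lM_{jl}\{|u'_l|+(1+|\omega_l|)^4\}
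$$
has bounded mean and is independent of $u_j$. The expected number of candidates with $\Xi_j>\ell^{1/4}$ is therefore $O(\ell^{-1/4})$, and we may assume that there are none. By Lemma 4, $\theta^{(0)}=t\iota_j+\omega+O(1)$ coordinatewise. Since $M_{jj}\ge1$, we have $\theta_j^{(0)}=\{1+o(1)\}t$.

*Small penalties: $\lambda\le t^2/(8\kappa)$.* Suppose that $\theta_j^{(r)}\ge t/2$. Let $D$ be diagonal with entries $\lambda/(\theta_l^{(r)})^2$, let $D'$ be $D$ with its $j$th entry set to zero, and put $\Pi=(\Gamma+D')^{-1}$. Then $\Pi\Gamma\iota_j=\iota_j$, $\Pi_{jj}\le\kappa$ and $D_{jj}\le1/(2\kappa)$. The Sherman–Morrison formula and (C3) give
$$
\theta_j^{(r+1)}=\frac{t+\{\Pi(u'+f^{(r+1)})\}_j}{1+D_{jj}\Pi_{jj}}\ge\frac{t-\Xi_j-o(1)}{3/2}\ge\frac t2 .
$$
This proves (a) by induction, whatever the other coordinates do.

*Larger penalties: $\lambda>t^2/(8\kappa)$.* By (8) and (10), there is a constant $C_1$ for which the numbers $y_l^{(r)}=C_1|\theta_l^{(r)}|/\sqrt\ell$ satisfy $y_l^{(r+1)}\le\min\{(y_l^{(r)})^2,C\}$. Treating $y_l^{(0)}\le1$ and $y_l^{(0)}>1$ separately, we get $y_l^{(r)}\le C(y_l^{(0)})^4$ for all $r\ge2$. For $l\ne j$ we have $|\theta_l^{(0)}|\le C(1+|\omega_l|)$. Hence
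$$
\sum_{l\ne j}|\Gamma_{jl}\theta_l^{(1)}|\le C\ell^{-1/2}\Xi_j,\qquad
\sum_{l\ne j}|\Gamma_{jl}\theta_l^{(r)}|\le C\ell^{-3/2}\Xi_j\quad(r\ge2).
$$
The $j$th coordinates of (8) and (9) now give
$$
\theta_j^{(r+1)}=\frac{t+\varphi_r}{1+\lambda/(\theta_j^{(r)})^2},\qquad \varphi_0=o(1),\qquad \sup_{r\ge1}|\varphi_r|=o(\ell^{-1/2}). \tag{11}
$$
In Setting II, $j\in J$ by Lemma 3 and $\Gamma^\circ=\mathrm{Id}$. There (11) and $\theta_j^{(0)}=t+O(1)$ follow directly from Lemma 4, for every $\lambda$ in (a).

From (11), $\theta_j^{(1)}\ge\{4/5-o(1)\}t\ge t/2$. If $r\ge1$ and $\theta_j^{(r)}\ge t/2$, then
$$
\theta_j^{(r+1)}\ge\frac{t-o(\ell^{-1/2})}{2-\eta/t^2}\ge\frac t2,
$$
because $\eta/t\asymp\ell^{-1/2}$. This completes the proof of (a).

(b) For $j\in A(\lambda)$, (8) and the inequality $x\ge1+\log x$ give
$$
\theta_j^{(r+1)}\rho_j^{(r+1)}=\lambda\big(\theta_j^{(r+1)}/\theta_j^{(r)}\big)^2\ge\lambda+2\lambda\big(\log|\theta_j^{(r+1)}|-\log|\theta_j^{(r)}|\big).
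$$
The logarithms are bounded in $r$. Averaging over $r$ shows that every $A\subset A(\lambda)$ satisfies
$$
\limsup_r\ \theta_A^{(r)\top}\rho_A^{(r)}\ge\lambda|A|.
$$
For nonempty $A$, put $\varphi(A)=\limsup_r\|\rho_A^{(r)}-u_A+\Gamma_{AA}\theta_A^{(r)}\|_\infty$. Since $\theta^\top(x-\Gamma_{AA}\theta)\le x^\top\Gamma_{AA}^{-1}x/4$ for all $\theta$ and $x$, we obtain
$$
\sigma_0\sqrt{Q(A)/|A|}\ge2\sqrt\lambda-\sqrt\kappa\,\varphi(A). \tag{12}
$$

Suppose that $A(\lambda)\ne\emptyset$. Take $A=A(\lambda)$ in Setting I, and any singleton in $A(\lambda)$ in Setting II. By (9), $\varphi(A)\le C\lambda/\sqrt n+o(\ell^{-1/2})$. The left side of (12) is $O(\sqrt\ell)$, and $\lambda/\sqrt n=o(\sqrt\lambda)$. Hence $\lambda=O(\ell)$, and so $\varphi(A)=o(\ell^{-1/2})$. Squaring (12) gives
$$
\sigma_0^2Q(A)\ge|A|\{4\lambda-o(1)\}. \tag{13}
$$
This proves (b) in Setting II.

In Setting I, (13) and Lemma 2(d) give $|A(\lambda)|\le\ell^2$. Now let $A$ be a connected component of $A(\lambda)$. The other components contribute at most $C\ell^2\zeta\sqrt\ell=o(\ell^{-1/2})$ to $\varphi(A)$. So (13) holds for $A$, and $Q(A)\ge\{2-o(1)\}|A|\ell$. If $|A|\ge2$, Lemma 2(c) gives $Q(A)\le(1+\epsilon_0)|A|\ell$, a contradiction. Thus $A$ is a singleton, and (13) is the claim.

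(c) Here $t=\{2+o(1)\}\sqrt\lambda$ and $\lambda=\{1+o(1)\}\sigma^2\ell/2$ by Lemma 2(b), and (11) applies. Its right side is increasing in $\theta_j^{(r)}$, so $x=\limsup_r\theta_j^{(r)}$ satisfies $x+\lambda/x\le t+o(1)$. Hence $x=\{1+o(1)\}\sqrt\lambda$. Part (a) gives the matching lower bound. $\square$

We now turn to the CV curve. For $k\ge1$, let $h_k=Y^*_{F_k}-W_{F_k}\alpha_k^\circ$. Since $W_{F_k}^\top W_{F_k}\Omega_k^{-1}=(K-1)^{-1}\mathrm{Id}+O(n^{-1/2})$, Lemma 1 gives
$$
\|h_k\|=O(\sqrt n),\qquad W_{F_k}^\top h_k=U_k+W_{F_k}^\top W_{F_k}\Omega_k^{-1}U_k=\frac{K}{K-1}U_k+O(1). \tag{14}
$$
Put $\mathrm{CV}^\circ=\sum_{k=1}^L\|h_k\|^2$.

**Lemma 6.** *Simultaneously for all $\lambda\in\Lambda$,*
$$
\mathrm{CV}(\lambda)-\mathrm{CV}^\circ\ge cn\sum_{k=1}^L\|\hat\beta_{I_k}(\lambda)-\beta_k^\circ\|^2-O_p(1+\log|\Lambda|).
$$

*Proof.* Write $\hat\beta_{I_k}(\lambda)=(\alpha^\top,\gamma^\top)^\top$ and $\Delta=\hat\beta_{I_k}(\lambda)-\beta_k^\circ$. The contribution of $F_k$ to the left side is
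$$
\|X_{F_k}\Delta\|^2-2h_k^\top W_{F_k}(\alpha-\alpha_k^\circ+B\gamma)-2h_k^\top Z_{F_k}\gamma .
$$
The first term is at least $cn\|\Delta\|^2$ by (4). The second is $O(\sqrt n\|\Delta\|)$ by (14).

The vector $h_k$ and all fits on $I_k$ are determined by $\mathcal F$ and $Z_{I_k}$, which are jointly independent of $Z_{F_k}$. A sub-Gaussian union bound over $\Lambda$ therefore shows that the third term is $O_p\{\sqrt{n(1+\log|\Lambda|)}\}\|\gamma\|$, uniformly in $\lambda$. Completing the square proves the lemma. $\square$

Write $\alpha^{-1}$ for the vector of reciprocals of the entries of $\alpha$. Consider the closed ball around $\beta_{01}$ whose radius is half the smallest absolute entry of $\beta_{01}$. For $0\le\lambda\le\bar\lambda$, the map $\alpha\mapsto\alpha_k^\circ-\lambda\Omega_k^{-1}\alpha^{-1}$ is a contraction of this ball into itself, because $\bar\lambda=o(n)$. Its fixed point $\alpha_k(\lambda)$ is smooth in $\lambda$ and equals $\alpha_k^\circ+O(\lambda/n)$. Define
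$$
\Psi(\lambda)=\sum_{k=1}^L\|Y^*_{F_k}-W_{F_k}\alpha_k(\lambda)\|^2 .
$$

**Lemma 7.**

(a) *If $\lambda\le\bar\lambda$ and $A(\lambda)=\emptyset$ in every training sample, then $\mathrm{CV}(\lambda)=\Psi(\lambda)$.*

(b) *For $\lambda\le\sqrt n$, $\Psi(\lambda)=\mathrm{CV}^\circ+O(1)$.*

(c) *With probability tending to 1, $\Psi$ is strictly increasing on $[\sqrt\ell,\bar\lambda]$.*

*Proof.* (a) Subtract the equation for $\alpha_k(\lambda)$ from the active normal equations. With coordinatewise operations,
$$
\Omega_k\{\alpha^{(r+1)}-\alpha_k(\lambda)\}=-\lambda\{\alpha^{(r+1)}/(\alpha^{(r)})^2-\alpha_k(\lambda)^{-1}\}-\Omega_k\hat B\gamma^{(r+1)} .
$$
The iterates stay in the ball by Lemma 4, and $\gamma^{(r)}\to0$. So $x=\limsup_r\|\alpha^{(r)}-\alpha_k(\lambda)\|$ satisfies $x\le C(\lambda/n)x$. Hence $x=0$.

(b) By (14), $\Psi(\lambda)-\mathrm{CV}^\circ=O(\lambda/\sqrt n+\lambda^2/n)$.

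(c) Differentiating the fixed point equation in $\lambda$ gives $\{\Omega_k-\lambda\,\mathrm{diag}(\alpha_k^{-1})^2\}\alpha_k'=-\alpha_k^{-1}$. Put $\bar m=n(K-1)/K$ and $\pi=\Sigma_{11}^{-1}(\alpha_0^\circ)^{-1}$. Then
$$
-\bar m\,\alpha_k'(\lambda)=\pi+O(n^{-1/2}+\lambda/n),
$$
with the same vector $\pi$ for every $k$. Consequently
$$
\frac{\bar m}2\Psi'(\lambda)=\sum_{k=1}^L\{\pi+O(n^{-1/2}+\lambda/n)\}^\top\{W_{F_k}^\top h_k+\lambda W_{F_k}^\top W_{F_k}\Omega_k^{-1}\alpha_k(\lambda)^{-1}\}.
$$
Each $W_{F_k}^\top h_k$ is $O(\sqrt n)$, but their sum is $O(1)$, by (14) and $\sum_kU_k=0$. Therefore, uniformly in $\lambda\le\bar\lambda$,
$$
\frac{\bar m}2\Psi'(\lambda)=\frac{L\lambda}{K-1}\big\{(\beta_{01}^{-1})^\top\Sigma_{11}^{-1}\beta_{01}^{-1}+o(1)\big\}+O(1+\lambda/\sqrt n).
$$
This is positive for $\lambda\ge\sqrt\ell$ and large $n$. $\square$

**Proof of Theorem 1.** Let $u_*^2=\max_{1\le k\le L}\max_ju_{kj}^2$ and $\Theta_n=(u_*^2/\sigma_0^2-b_d)/2$. By Lemma 2(a), $\Theta_n$ converges in distribution to a variable $\Theta$ with $P(\Theta\le x)=\exp(-Le^{-x})$. The convergence is joint with that of the full-sample point process, whose limit is independent of $\Theta$. By taking $x_0$ large we may assume that $\Theta_n\ge-x_0$.

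We first locate $\hat\lambda$. Fix $\eta>0$ and a grid point $\lambda^\circ\in[\sigma^2\log p,\sqrt n]$, and consider three ranges of penalties.

* If $(u_*^2+\eta)/4<\lambda\le\bar\lambda$, Lemma 5(b) gives $A(\lambda)=\emptyset$ in every training sample. By Lemma 7, $\mathrm{CV}$ is strictly increasing on this range. The range contains $\lambda^\circ$, because $u_*^2\le2\sigma_0^2\ell$, and $\mathrm{CV}(\lambda^\circ)=\mathrm{CV}^\circ+O(1)$.
* If $\lambda\le(u_*^2-\eta)/4$, apply Lemma 5(a) to the sample and index that attain $u_*^2$. For that sample, $n\|\hat\beta_{I_k}(\lambda)-\beta_k^\circ\|^2\ge u_*^2/4\ge c\ell$.
* If $\lambda>\bar\lambda$, Lemma 4(a) gives $n\|\hat\beta_{I_k}(\lambda)-\beta_k^\circ\|^2\ge c\ell^2$.

For grid points in the last two ranges, Lemma 6 and (C5) give
$$
\mathrm{CV}(\lambda)\ge\mathrm{CV}^\circ+c\ell-o(\ell)>\mathrm{CV}(\lambda^\circ).
$$
Hence $\hat\lambda$ exceeds $(u_*^2-\eta)/4$ and is at most the first grid point above $(u_*^2+\eta)/4$. Since $\eta$ is arbitrary and the mesh of the grid there tends to zero,
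$$
4\hat\lambda=u_*^2+o_p(1). \tag{15}
$$
In particular $\hat\lambda/\log p\to\sigma^2/2$. As $c_n\hat\lambda\le\bar\lambda$, Lemma 4(b) shows that all active covariates are selected. This proves part 1.

Let $a$ be finite. By (15) and $b_d\sim2\log p$,
$$
(4c_n\hat\lambda/\sigma_0^2-b_d)/2=\Theta_n+a+o_p(1). \tag{16}
$$
Enlarge $x_0$ so that, outside an event of arbitrarily small probability, this quantity exceeds $1-x_0$. Lemma 5 is uniform in $\lambda$, so it applies to the full sample at the random penalty $c_n\hat\lambda$. It gives
$$
\{j:u_{0j}^2\ge4c_n\hat\lambda+\eta\}\subset A(c_n\hat\lambda)\subset\{j:u_{0j}^2\ge4c_n\hat\lambda-\eta\}. \tag{17}
$$
The limiting full-sample process almost surely has no point at $\Theta+a$. So the limiting probability that the two outer sets in (17) differ tends to zero with $\eta$.

It follows that $N_n$ converges in distribution to the number of points of that process above $\Theta+a$. Given $\Theta$, this number is Poisson with mean $e^{-a}e^{-\Theta}$, and $e^{-\Theta}$ is exponential with rate $L$. Thus
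$$
P(N_n=j)\to\int_0^\infty Le^{-Ly}\,\frac{(e^{-a}y)^j\exp(-e^{-a}y)}{j!}\,dy=\frac{Le^a}{(1+Le^a)^{j+1}} .
$$

If $a=\infty$, the left side of (16) tends to $\infty$ in probability, and Lemmas 2(a) and 5(b) give $P(N_n=0)\to1$. If $a=-\infty$, it tends to $-\infty$, and by Lemma 5(a) every candidate is selected. The number of candidates is asymptotically Poisson with mean $e^{x_0}$, and $x_0$ is arbitrary. Hence $N_n\to\infty$ in probability.

Finally, the bounds $(u_*^2-\eta)/4<\hat\lambda\le\lambda^\circ$ did not use the mesh of the grid. Together with Lemmas 4(b) and 5(b), they give the statement on coarse grids after the theorem. $\square$

**Proof of Theorem 2.** Every subsequence of $(c_n-1)\log p$ has a further subsequence with a limit $a\in[-\infty,\infty]$. By Theorem 1, the probability of selecting the true model tends to 1 along it exactly when $a=\infty$. This proves part 1.

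For part 2 with $a=\infty$, we have $\hat\beta_2=0$ with probability tending to 1. Then (10) gives $\hat\beta_1-\alpha^\circ=O_p(\ell/n)$, and both claims follow.

Let $a$ be finite, and put $\theta=\sqrt n\hat\beta_2$. By the argument following (17), we may assume that $N_n=O(1)$ and that every selected inactive index satisfies the hypotheses of Lemma 5(c). These indices are pairwise nonadjacent by Lemma 2(c). Hence
$$
\theta^\top\Gamma\theta=\{N_n+o(1)\}\sigma^2\ell/2 .
$$
Since $\sum_j\|B_j\|^2\le q\|B\|^2$, only $O(\ell^2)$ columns of $B$ have norm above $1/\ell$. The probability that one of them belongs to a candidate is $O(\ell^2/d)\to0$. So $B\theta=o_p(1)$, and $\hat B\theta=o_p(1)$ by (3). Now (10) gives $\sqrt n(\hat\beta_1-\alpha^\circ)=o_p(1)$. The second claim follows from
$$
n(\hat\beta-\beta^\circ)^\top\Sigma(\hat\beta-\beta^\circ)=\big\|\Sigma_{11}^{1/2}\{\sqrt n(\hat\beta_1-\alpha^\circ)+B\theta\}\big\|^2+\theta^\top\Gamma\theta .\qquad\square
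$$

**Proof of Theorem 3.** Lemmas 1–7 hold in Setting II, where (C3) and (C4) are not used. By Lemma 3, the screened set of each sample contains its active covariates and all its candidates. The proofs of Theorems 1 and 2 therefore apply without change. $\square$

**Verification of (C3) under exponential decay.** We use the argument of Combes and Thomas (1973). Let $S$ be a symmetric matrix indexed by a set of integers. Suppose that its eigenvalues are at least $c$ and that $|S_{jl}|\le C\varrho^{|j-l|}$ for some $\varrho<1$. Fix $j$, and let $E$ be diagonal with entries $e^{t|l-j|}$.

For a small $t>0$ depending only on $c$, $C$ and $\varrho$, the absolute row and column sums of $ESE^{-1}-S$ are at most $c/2$. Since $E$ commutes with every nonnegative diagonal $D$, it follows that $\|E(S+D)^{-1}E^{-1}\|\le2/c$. Hence
$$
|\{(S+D)^{-1}\}_{lj}|\le(2/c)e^{-t|l-j|}.
$$
Apply this first to $\Sigma$, then to the principal submatrix $\Gamma^{-1}$ of $\Sigma^{-1}$, and finally to $\Gamma$. This gives (C3) with $M_{jl}=C'e^{-t'|j-l|}$ for some constants $C',t'>0$. $\square$
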